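\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{tikz}
\usepackage{palatino}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\ax}[1]{\mathrm{#1}}
\newcommand{\R}{\sqsubseteq}
\newcommand{\SF}{\mathsf{S4}}
\newcommand{\csf}{\mathsf{CS4}}
\newcommand{\isf}{\mathsf{IS4}}
\newcommand{\gsf}{\mathsf{GS4}}
\newcommand{\gsfc}{\mathsf{GS4^c}}
\newcommand{\sd}{\blacklozenge}

\title{Modalities in four variations of S4\\ via a single countermodel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Up to equivalence, negation, box and diamond generate $14$ modalities in classical $\SF$.
Pacheco determined which subsets of these connectives generate finitely many modalities in $\csf$, $\isf$, $\gsf$, and $\gsfc$.
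We give a simpler proof of his classification.
The main observation is that $\varphi\lor\Box\Diamond\varphi$ satisfies the $\csf$ axioms for $\Diamond\varphi$.
As a result, one computation with initial segments of the natural numbers proves both infiniteness statements.
The finiteness statements are obtained by short derivations from the axioms.
\end{abstract}

\section{Introduction}

Parry~\cite{parry} showed that the words in $\neg$, $\Box$, and $\Diamond$ fall into $14$ equivalence classes over $\SF$.
This is the modal form of Kuratowski's closure--complement theorem~\cite{kuratowski}.
Pacheco~\cite{pacheco} recently determined how much of this finiteness survives in the non-classical logics
\[
  \csf\subseteq\isf\subseteq\gsf\subseteq\gsfc .
\]
We reprove his classification in full:
\begin{itemize}
  \item In $\csf$, the $\{\Box,\Diamond\}$-modalities and the $\{\neg,\Box\}$-modalities are finite in number, and the $\{\neg,\Diamond\}$-modalities are not (Theorems~\ref{thm:cs4-fin} and~\ref{thm:cs4-inf}).
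  \item In $\isf$ and $\gsf$, the $\{\neg,\Diamond\}$-modalities are finite in number, and the $\{\neg,\Box,\Diamond\}$-modalities are not (Theorems~\ref{thm:is4-fin} and~\ref{thm:gs4-inf}).
  \item In $\gsfc$, there are at most $105$ modalities altogether (Theorem~\ref{thm:gs4c}).
\end{itemize}

There are two main simplifications.
First, the proof in~\cite{pacheco} builds and analyses two countermodels: one for $\gsf$, and a more involved one for $\csf$ with infinitely many infinite clusters.
We show that the latter is unnecessary.
The translation $\Diamond\varphi\mapsto\varphi\lor\Box\Diamond\varphi$ preserves the theorems of $\csf$, and through it the computation that separates the powers of $\neg\neg\Box\Diamond$ over $\gsf$ also separates the powers of $\neg\neg\Diamond$ over $\csf$.
Second, the treatment of $\gsfc$ in~\cite{pacheco} uses three semantic lemmas and Parry's theorem.
We replace these with one rule for moving negations, derived directly from the axioms.

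\paragraph{Background.}
The four logics come from Alechina \emph{et al.}~\cite{alechina} ($\csf$), Fischer Servi~\cite{servi} ($\isf$), Caicedo and Rodr\'iguez~\cite{caicedo} ($\gsf$), and Rodr\'iguez and Vidal~\cite{rv} ($\gsfc$).
Balbiani \emph{et al.}~\cite{bdf,bdfm} give a uniform account of their birelational semantics.

For systems with a single modal operator the question is older.
Do\v sen~\cite{dosen} and Font~\cite{font} obtained finiteness for intuitionistic $\SF$ with $\Box$ alone.
As noted in~\cite{pacheco}, Do\v sen also obtained infiniteness for a system with $\Diamond$ alone.
Ciraulo~\cite{ciraulo} proved that an interior operator and a pseudocomplement generate at most $31$ operators; see also Bowron~\cite{bowron}.
Our Lemma~\ref{lem:reductions} follows this line of work in treating $\neg\Box\neg$ as a closure operator.

We keep three ingredients of~\cite{pacheco}.
Our frame is Pacheco's $\gsf$ frame with one point removed, and our word $\neg\neg\Box\Diamond$ is a cyclic shift of his.
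Lemma~\ref{lem:swap} is standard and has the same proof there.
The idea that negated formulas behave classically in $\gsfc$ is also his, and Lemma~\ref{lem:dual} is a syntactic form of it.

The operator in our translation is borrowed from topology, where $A\cup\operatorname{int}\operatorname{cl}A$ is the \emph{semi-closure} of $A$~\cite{crossley,andrijevic}.
That two closure operators can generate infinitely many operations is also well known; see, for instance,~\cite{shallit}.

\section{Preliminaries}

\paragraph{Syntax.}
Formulas are built from propositional variables and $\bot$ using $\land$, $\lor$, $\to$, $\Box$, and $\Diamond$.
We abbreviate $\varphi\to\bot$ by $\neg\varphi$.

\begin{definition}
The rules of $\csf$ are \emph{modus ponens} and necessitation (from $\varphi$ infer $\Box\varphi$).
Its axioms are all instances of intuitionistic tautologies and of the following schemas:
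\begin{align*}
  \ax K&:\quad \Box(\varphi\to\psi)\to(\Box\varphi\to\Box\psi), && \Box(\varphi\to\psi)\to(\Diamond\varphi\to\Diamond\psi);\\
  \ax T&:\quad \Box\varphi\to\varphi, && \varphi\to\Diamond\varphi;\\
  \ax 4&:\quad \Box\varphi\to\Box\Box\varphi, && \Diamond\Diamond\varphi\to\Diamond\varphi.
\end{align*}
The other three logics have the same rules and further axiom schemas:
\begin{itemize}
  \item $\isf$ extends $\csf$ by $\ax{N_\Diamond}$: $\neg\Diamond\bot$, by $\ax{FS}$: $(\Diamond\varphi\to\Box\psi)\to\Box(\varphi\to\psi)$, and by $\ax{DP}$: $\Diamond(\varphi\lor\psi)\to\Diamond\varphi\lor\Diamond\psi$;
  \item $\gsf$ extends $\isf$ by $\ax{GD}$: $(\varphi\to\psi)\lor(\psi\to\varphi)$;
  \item $\gsfc$ extends $\gsf$ by $\ax{RV}$: $\Box(\varphi\lor\psi)\to\Box\varphi\lor\Diamond\psi$.
\end{itemize}
\end{definition}

All four logics are closed under substitution.
By necessitation and $\ax K$, the operators $\Box$ and $\Diamond$ are \emph{monotone}: they preserve provable implications.
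Negation reverses provable implications.

\paragraph{Birelational semantics.}
We need models only for $\gsf$.

\begin{definition}
A \emph{$\gsf$-model} $\langle W,\preceq,\R,V\rangle$ consists of a set $W$, two preorders $\preceq$ and $\R$ on $W$, and a set $V(p)\subseteq W$ closed under $\preceq$-successors for each variable $p$, subject to:
\begin{itemize}
  \item \emph{local linearity}: any two $\preceq$-successors of a world are $\preceq$-comparable;
  \item \emph{forward confluence}: if $w\R v$ and $w\preceq w'$, then $w'\R v'$ for some $v'\succeq v$;
  \item \emph{backward confluence}: if $w\R v\preceq v'$, then $w'\R v'$ for some $w'\succeq w$.
\end{itemize}
A variable $p$ holds exactly on $V(p)$, the constant $\bot$ holds nowhere, $\land$ and $\lor$ are evaluated pointwise, and:
\begin{itemize}
  \item $w\models\varphi\to\psi$ iff every $v\succeq w$ satisfying $\varphi$ satisfies $\psi$;
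  \item $w\models\Box\varphi$ iff $u\models\varphi$ whenever $w\preceq v\R u$;
  \item $w\models\Diamond\varphi$ iff every $v\succeq w$ has a $\R$-successor satisfying $\varphi$.
\end{itemize}
We write $\|\varphi\|$ for the set of worlds satisfying $\varphi$.
\end{definition}

\begin{theorem}[Soundness; {\cite{bdf}, \cite[Corollary 1]{bdfm}}]\label{thm:sound}
Every theorem of $\gsf$ holds at every world of every $\gsf$-model.
\end{theorem}

\paragraph{Modalities.}
For $X\subseteq\{\neg,\Box,\Diamond\}$, an \emph{$X$-modality} is a finite word over $X$; the empty word is $\varepsilon$.
Over a logic $\Lambda$, write $\sigma\le\tau$ if $\Lambda\vdash\sigma p\to\tau p$, and $\sigma\equiv\tau$ if $\sigma\le\tau\le\sigma$.
Replacing a subword by an equivalent one yields an equivalent word.
We say that $\Lambda$ has \emph{finitely many $X$-modalities} if these words fall into finitely many $\equiv$-classes.
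Finiteness passes to stronger logics, and infiniteness to weaker ones.

In~\cite{pacheco}, equivalence is defined as equality of truth sets in all birelational models of $\Lambda$.
This is the same relation, since each of the four logics is sound and complete for its birelational models~\cite{alechina,servi,bdfm}.
We make no other use of completeness.

\section{The case for \texorpdfstring{$\csf$}{CS4}}

Both finiteness results come from Kuratowski's argument, applied to $\Diamond$ and to $\neg\Box\neg$.

\begin{lemma}\label{lem:reductions}
Over $\csf$:
\begin{enumerate}
  \item\label{it:basic} $\neg\neg\neg\equiv\neg$, $\Box\Box\equiv\Box$, and $\Diamond\Diamond\equiv\Diamond$;
  \item\label{it:nn} $\neg\Box\neg\neg\Box\equiv\neg\Box$;
  \item\label{it:kur} $\Box\delta\Box\delta\equiv\Box\delta$ and $\delta\Box\delta\Box\equiv\delta\Box$, for $\delta=\Diamond$ and for $\delta=\neg\Box\neg$.
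\end{enumerate}
\end{lemma}
\begin{proof}
Item~\ref{it:basic} holds by intuitionistic logic, $\ax T$, and $\ax 4$.
For Item~\ref{it:nn}, negate the chain $\Box\equiv\Box\Box\le\Box\neg\neg\Box\le\neg\neg\Box$; both ends become equivalent to $\neg\Box$.

In Item~\ref{it:kur}, either choice of $\delta$ is monotone and satisfies $\varepsilon\le\delta$ by $\ax T$ (for the second, $\varepsilon\le\neg\neg\le\neg\Box\neg$).
Also $\delta\delta\equiv\delta$ by the first two items. Hence
\[
  \Box\delta\equiv\Box\Box\delta\le\Box\delta\Box\delta\le\Box\delta\delta\equiv\Box\delta,
  \qquad
  \delta\Box\equiv\delta\Box\Box\le\delta\Box\delta\Box\le\delta\delta\Box\equiv\delta\Box.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:cs4-fin}
$\csf$ has at most seven $\{\Box,\Diamond\}$-modalities and finitely many $\{\neg,\Box\}$-modalities.
\end{theorem}
\begin{proof}
Apply the equivalences of Lemma~\ref{lem:reductions} from left to right for as long as possible; each step shortens the word.
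A $\{\Box,\Diamond\}$-modality ends as one of the seven alternating words of length at most three.

A $\{\neg,\Box\}$-modality ends as a word without $\Box\Box$ or $\neg\neg\neg$.
Every box after the first is then immediately preceded by $\neg$.
So, by Item~\ref{it:nn}, successive boxes from the second one onwards are separated by exactly one negation.
Six boxes would thus produce the subword $(\Box\neg)^4$, which Item~\ref{it:kur} excludes.
The word therefore has at most five boxes and twelve negations.
\end{proof}

The next model serves for both infiniteness results.
We write $[0,k]$ for $\{0,1,\dots,k\}$.

\begin{definition}
Let $M=\langle\omega,\preceq,\R,V\rangle$, where $V(p)=[0,1]$ for every $p$ and
\begin{align*}
  w\preceq v &\quad\text{iff}\quad v=w,\text{ or $w$ is odd and } v=w-1;\\
  w\R v &\quad\text{iff}\quad v=w,\text{ or $w$ is even and } v<w.
\end{align*}
See Figure~\ref{fig:model}. From now on, all truth sets are taken in $M$.
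\end{definition}

\begin{figure}[ht]
\centering
\begin{tikzpicture}
  \node (n0) at (0,0) {$0$};   \node (n1) at (0,-1.3) {$1$};
  \node (n2) at (2,0) {$2$};   \node (n3) at (2,-1.3) {$3$};
  \node (n4) at (4,0) {$4$};   \node (n5) at (4,-1.3) {$5$};
  \node (n6) at (6,0) {$\cdots$}; \node at (6,-1.3) {$\cdots$};
  \foreach \x/\y in {1/0,3/2,5/4} \draw[dashed,->] (n\x) -- (n\y);
  \foreach \x/\y in {2/0,2/1,4/2,4/3,6/4,6/5} \draw[->] (n\x) -- (n\y);
\end{tikzpicture}
\caption{The frame of $M$. Dashed arrows generate $\preceq$ and solid arrows generate $\R$.}
\label{fig:model}
\end{figure}

\begin{lemma}\label{lem:model}
$M$ is a $\gsf$-model.
\end{lemma}
\begin{proof}
Both relations are preorders, and each $[0,k]$ is closed under successors for both.
A world has at most one $\preceq$-successor besides itself, which gives local linearity.
For confluence, let $w\R v$.
If $w=v$, take $w'=v'$ in both conditions.
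Otherwise $w$ is even and $v<w$.
Then $w$ is its own only $\preceq$-successor, and $w\R v'$ for every $v'\succeq v$, so both conditions hold.
\end{proof}

\begin{lemma}\label{lem:step}
If $k$ is odd and $\|\varphi\|=[0,k]$, then
\[
  \|\Box\Diamond\varphi\|=[0,k+1]\qquad\text{and}\qquad\|\neg\neg\Box\Diamond\varphi\|=[0,k+2].
\]
\end{lemma}
\begin{proof}
Let $e(w)$ be the largest even number not exceeding $w$, so that the $\preceq$-successors of $w$ are $w$ and $e(w)$.

The formula $\Diamond\varphi$ holds on $[0,k]$ by $\ax T$, and at the even world $k+1$ because $k+1\R k$.
As $[0,k+1]$ is closed under both relations, $\Box\Diamond\varphi$ holds on $[0,k+1]$.
However, $\Diamond\varphi$ fails at the odd world $k+2$, which is its own only $\R$-successor.
So $\Box\Diamond\varphi$ fails at $k+2$, and also at every $w>k+2$, since then $w\preceq e(w)\R k+2$.

Finally, $w\models\neg\neg\psi$ iff $e(w)\models\psi$ for any $\psi$, and $e(w)\le k+1$ iff $w\le k+2$.
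\end{proof}

Lemma~\ref{lem:step} concerns $\Box\Diamond$, whereas we want to separate words without boxes.
To bridge the gap, put
\[
  \sd\varphi:=\varphi\lor\Box\Diamond\varphi .
\]
Let $\varphi\mapsto\varphi^*$ be the translation that fixes the variables and $\bot$, commutes with $\land$, $\lor$, $\to$, and $\Box$, and satisfies $(\Diamond\varphi)^*=\sd(\varphi^*)$.

\begin{lemma}\label{lem:translation}
If $\csf\vdash\chi$, then $\csf\vdash\chi^*$.
\end{lemma}
\begin{proof}
The translation preserves both rules and every axiom schema that does not mention $\Diamond$.
It remains to derive the three diamond axioms for $\sd$.

$\ax T$: the formula $\varphi\to\sd\varphi$ is a tautology.

$\ax 4$: by $\ax T$, each disjunct of $\sd\varphi$ implies $\Diamond\varphi$.
So $\Box\Diamond\sd\varphi$ implies $\Box\Diamond\Diamond\varphi$, hence $\Box\Diamond\varphi$, hence $\sd\varphi$.
Thus both disjuncts of $\sd\sd\varphi$ imply $\sd\varphi$.

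$\ax K$: the formula $\Box(\varphi\to\psi)$ implies $\varphi\to\psi$.
It also implies $\Box\Box(\varphi\to\psi)$, hence $\Box(\Diamond\varphi\to\Diamond\psi)$, hence $\Box\Diamond\varphi\to\Box\Diamond\psi$.
Together these give $\sd\varphi\to\sd\psi$.
\end{proof}

\begin{theorem}\label{thm:cs4-inf}
The words $(\neg\neg\Diamond)^n$, $n\in\omega$, are pairwise inequivalent over $\csf$.
Hence $\csf$ has infinitely many $\{\neg,\Diamond\}$-modalities.
\end{theorem}
\begin{proof}
Let $\varphi_n:=((\neg\neg\Diamond)^np)^*$, so that $\varphi_0=p$ and $\varphi_{n+1}=\neg\neg(\varphi_n\lor\Box\Diamond\varphi_n)$.
We claim that $\|\varphi_n\|=[0,2n+1]$.
This holds for $n=0$.
If it holds for $n$, then Lemma~\ref{lem:step} gives $\|\varphi_n\|\subseteq\|\Box\Diamond\varphi_n\|$, and so
\[
  \|\varphi_{n+1}\|=\|\neg\neg\Box\Diamond\varphi_n\|=[0,2n+3].
\]
Now suppose $(\neg\neg\Diamond)^m\equiv(\neg\neg\Diamond)^n$ over $\csf$.
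By Lemma~\ref{lem:translation}, $\varphi_m$ and $\varphi_n$ are provably equivalent in $\csf$, hence in $\gsf$.
By soundness they have the same truth set in $M$, so $m=n$.
\end{proof}

\section{The case for \texorpdfstring{$\isf$}{IS4} and \texorpdfstring{$\gsf$}{GS4}}

In these logics, a diamond to the right of a negation can be traded for a box.

\begin{lemma}\label{lem:swap}
Over $\isf$, $\neg\Diamond\equiv\Box\neg$.
\end{lemma}
\begin{proof}
By $\ax K$, $\Box\neg p$ implies $\Diamond p\to\Diamond\bot$, and so $\neg\Diamond p$ by $\ax{N_\Diamond}$.
Conversely, $\neg\Diamond p$ implies $\Diamond p\to\Box\bot$, and so $\Box\neg p$ by $\ax{FS}$.
\end{proof}

\begin{theorem}\label{thm:is4-fin}
Both $\isf$ and $\gsf$ have finitely many $\{\neg,\Diamond\}$-modalities.
\end{theorem}
\begin{proof}
Such a modality consists of a power of $\Diamond$ followed by blocks $\neg\Diamond^j$ with $j\ge0$.
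By Lemma~\ref{lem:swap}, $\neg\Diamond^j\equiv\Box^j\neg$.
The modality is thus equivalent to $\tau$ or $\Diamond\tau$ for some $\{\neg,\Box\}$-modality $\tau$, and Theorem~\ref{thm:cs4-fin} applies.
\end{proof}

The infiniteness result needs no further construction.

\begin{theorem}\label{thm:gs4-inf}
Both $\isf$ and $\gsf$ have infinitely many $\{\neg,\Box,\Diamond\}$-modalities.
\end{theorem}
\begin{proof}
Iterating Lemma~\ref{lem:step} gives $\|(\neg\neg\Box\Diamond)^np\|=[0,2n+1]$.
By soundness, the words $(\neg\neg\Box\Diamond)^n$ are pairwise inequivalent over $\gsf$, and hence over $\isf$.
\end{proof}

\section{The case for \texorpdfstring{$\gsfc$}{GS4c}}

Here all the negations in a word can be gathered in one place.
For a $\{\Box,\Diamond\}$-modality $\tau$, let $\bar\tau$ be the result of interchanging $\Box$ and $\Diamond$ in $\tau$.

\begin{lemma}\label{lem:dual}
Over $\gsfc$, $\neg\tau\neg\equiv\bar\tau\neg\neg$ for every $\{\Box,\Diamond\}$-modality $\tau$.
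\end{lemma}
\begin{proof}
Call $\varphi$ and $\psi$ \emph{complementary} if $\gsfc$ proves $\varphi\lor\psi$ and $\neg(\varphi\land\psi)$.
This relation is symmetric, and it makes $\neg\varphi$ provably equivalent to $\psi$.
So it suffices to show, by induction on $\tau$, that $\tau\neg p$ and $\bar\tau\neg\neg p$ are complementary.

For $\tau=\varepsilon$, the instance $(p\to\neg p)\lor(\neg p\to p)$ of $\ax{GD}$ yields $\neg p\lor\neg\neg p$, and $\neg(\neg p\land\neg\neg p)$ is a tautology.
For the induction step, let $\varphi$ and $\psi$ be complementary.
Necessitation and $\ax{RV}$ give $\Box\varphi\lor\Diamond\psi$.
Moreover, $\Box\varphi$ implies $\Box\neg\psi$ by monotonicity, and so $\neg\Diamond\psi$ by Lemma~\ref{lem:swap}.
Thus $\Box\varphi$ and $\Diamond\psi$ are complementary, and by symmetry so are $\Diamond\varphi$ and $\Box\psi$.
\end{proof}

\begin{theorem}\label{thm:gs4c}
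The $\{\neg,\Box,\Diamond\}$-modalities fall into at most $105$ classes over $\gsfc$.
\end{theorem}
\begin{proof}
If a word has two or more maximal runs of negations, Lemma~\ref{lem:dual} moves one negation from the penultimate run to the last run.
Repeat this until at most one run remains, and shorten that run using $\neg\neg\neg\equiv\neg$.
The result has the form $\tau$, $\tau\neg\rho$, or $\tau\neg\neg\rho$, where $\tau$ and $\rho$ are $\{\Box,\Diamond\}$-modalities.
By Theorem~\ref{thm:cs4-fin}, this leaves at most $7+2\cdot7^2=105$ classes.
\end{proof}

\section{Conclusion}

The two infiniteness statements in Pacheco's classification have a common source: in $M$, the operators $\Box\Diamond$ and $\neg\neg$ take turns adding one world to an initial segment.
The translation of Lemma~\ref{lem:translation} lets a single $\csf$ diamond do the work of $\Box\Diamond$.

Two questions lie beyond this note.
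The first is the exact number of modalities in the finite cases, where we have not tried to optimize the bounds.
The second is which other extensions of $\csf$ have infinitely many $\{\neg,\Diamond\}$-modalities.
The proof of Theorem~\ref{thm:cs4-inf} applies whenever the added axioms translate to theorems of $\gsf$.
For example, it covers $\csf$ extended by $\ax{N_\Diamond}$ and $\ax{GD}$: instances of $\ax{GD}$ translate to instances of $\ax{GD}$, and $\neg\sd\bot$ follows from $\ax T$ and $\ax{N_\Diamond}$.

\end{document}
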